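# A spectral criterion for the strong convergence of Tikhonov dynamics governed by a maximal monotone operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $-\dot u(t)\in A(u(t))+\varepsilon(t)(u(t)-a)$, where $A$ is a maximal monotone operator with a zero in a separable Hilbert space, and $\varepsilon\ge0$ tends to $0$ and is not integrable. Cominetti, Peypouquet and Sorin proved that $u(t)$ converges strongly to the zero nearest to $a$ if $\varepsilon$ has bounded variation. We attach to each $A$ a finite measure $\sigma_A$ and show that this convergence holds for all anchors $a$ if and only if the local Fourier transforms of $\varepsilon$ tend to $0$ in $L^2(\sigma_A)$. Thus every nonlinear $A$ admits exactly the same parameter functions as a single linear skew-adjoint operator.

This yields results that require no regularity of $\varepsilon$. If $\varepsilon\in L^2$, convergence holds for the operator $\lambda A$ for almost every $\lambda>0$. If $\varepsilon(t)=O(t^{-\alpha})$ with $\frac12<\alpha\le1$, the exceptional $\lambda$ form a set of Hausdorff dimension at most $(1-\alpha)/\alpha$. The exponent $2$ and the dimension bound are sharp. If the unperturbed flow has no nonconstant periodic orbit, it suffices that $\varepsilon$ be comparable to a function of bounded variation.

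*Keywords:* Maximal monotone operators, Tikhonov regularization, spectral measures, Hausdorff dimension

## 1. Introduction

This paper concerns the limit, as $t\to\infty$, of the solutions of

$$-\dot u(t)\in A(u(t))+\varepsilon(t)(u(t)-a);\qquad u(0)=x_0. \tag{D}$$

Here $A$ is a maximal monotone operator on a real Hilbert space $\mathcal H$, and $S=A^{-1}(0)$ is assumed nonempty throughout. The point $a\in\mathcal H$ is the *anchor*, and $x_0$ lies in the closed convex set $C=\overline{\operatorname{dom}A}$. Solutions are taken in the weak sense of Brézis [8], which includes strong solutions. We call $\varepsilon$ *admissible* if it is nonnegative, locally integrable, and

$$\int_0^\infty\varepsilon(t)\,dt=\infty,\qquad \lim_{t\to\infty}\int_t^{t+1}\varepsilon(\tau)\,d\tau=0.$$

The last condition holds if $\varepsilon(t)\to0$, and also if $\varepsilon\in L^2$.

By an *orbit* we mean a solution of

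$$-\dot v(t)\in A(v(t)). \tag{I}$$

Orbits are bounded but may oscillate forever. The extra term in (D) is meant to damp these oscillations and to select the projection $P_Sa$, which for $a=0$ is the zero of least norm. We say that $\varepsilon$ *regularizes* $A$ if, for every anchor $a$, every solution of (D) converges strongly to $P_Sa$.

For nonincreasing admissible $\varepsilon$, convergence is due to Reich [18], after work of Browder [9]; see also [1]. Cominetti, Peypouquet and Sorin proved it for all nonintegrable $\varepsilon\to0$ of bounded variation [11, Theorem 9]. They showed that bounded variation is superfluous when $A$ is a subdifferential [11, Theorem 2], and that it cannot simply be omitted when $A$ is a planar rotation. Time-rescaled versions appear in [6]. For continuous monotone operators, Boţ and Nguyen [7, Theorem 2.7] obtained convergence under the alternative hypothesis $\dot\varepsilon/\varepsilon\to0$. The results for general operators restrict the variation of $\varepsilon$, and do not tell which parameter functions suit a given $A$.

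We answer this question. A *window* is a compact interval $J\subset[0,\infty)$ whose *mass* $\int_J\varepsilon$ is at most $1$. We write $J\to\infty$ when $\min J\to\infty$, and set

$$F_J(\omega)=\int_J\varepsilon(t)e^{i\omega t}\,dt .$$

Given a finite measure $\sigma$ on $\mathbb R^*=\mathbb R\setminus\{0\}$, we call $\varepsilon$ *nonresonant for* $\sigma$ if $\|F_J\|_{L^2(\sigma)}\to0$ as $J\to\infty$ through windows.

In Section 2 we construct, for separable $\mathcal H$, a finite measure $\sigma_A$ that depends only on $A$. In Section 3 we prove in Theorem 9 that, for admissible $\varepsilon$,

$$\varepsilon\text{ regularizes }A\iff\varepsilon\text{ is nonresonant for }\sigma_A .$$

Without separability the same holds with a family of measures in place of $\sigma_A$. No compactness or smoothness is assumed, and the convergence theorems quoted from [7,11] are special cases. Necessity refers to convergence for all anchors; a single anchor, for instance one in $S$, may succeed without it.

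Section 4 treats irregular parameter functions. By Theorem 10, bounded variation can be relaxed to comparability with a function of bounded variation exactly when (I) has no nonconstant periodic orbit. By Theorem 12, in a separable space every nonnegative $\varepsilon\in L^2\setminus L^1$ regularizes $\lambda A$ for almost every speed $\lambda>0$, and faster decay bounds the Hausdorff measure of the exceptional speeds. Section 5 shows that these bounds are optimal.

Several ideas have earlier sources. Dafermos and Slemrod [12] showed that a contraction semigroup in Hilbert space acts by affine isometries on its $\omega$-limit sets, and the modes introduced below replace those sets when compactness is absent. The measure $\sigma_A$ is modelled on the unitary asymptotics of linear contractions [13,21]. The use of the monotonicity of $|v(t+r)-v(t)|$ comes from nonlinear ergodic theory (see [2]), and Fourier criteria for linear weighted ergodic theorems are classical [5]. Theorem 12 was suggested by the theory of Schrödinger operators with decaying potentials [10,19].

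## 2. The spectral measure of a maximal monotone operator

We recall some facts from [8, Chapter III]. For $f\in L^1_{\rm loc}$ and an initial point in $C$, the inclusion $\dot u+A(u)\ni f$ has a unique weak solution, with values in $C$. On compact intervals it is a uniform limit of strong solutions whose right-hand sides tend to $f$ in $L^1$. If $u,v$ correspond to $f,g$, then for $s\le t$,

$$|u(t)-v(t)|\le|u(s)-v(s)|+\int_s^t|f-g|, \tag{1}$$

$$|u(t)-v(t)|^2\le|u(s)-v(s)|^2+2\int_s^t\langle f-g,u-v\rangle. \tag{2}$$

Problem (D) is the case $f=\varepsilon(a-u)$. It is uniquely solvable by (1) and the contraction principle, applied on intervals of mass less than $1$. We denote by $T(t)$ the semigroup defined by (I) on $C$.

Put $e_s(\omega)=e^{i\omega s}$ and $\hat\mu=\int e_r\,d\mu(r)$. For a finite symmetric measure $\rho$, let $L^2_*(\rho)$ be the real Hilbert space of complex functions $g\in L^2(\rho)$ with $g(-\omega)=\overline{g(\omega)}$. By uniqueness of Fourier transforms, the real span of the $e_s$ is dense in it.

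**Definition.** A *mode* of $A$ is a function $z:\mathbb R\to C$ with the following two properties.

(M1) There are $c\in\mathcal H$, a finite symmetric measure $\rho$ on $\mathbb R^*$, and a bounded linear map $Q:L^2_*(\rho)\to\mathcal H$ such that $z(s)=c+Qe_s$ for all $s$.

(M2) There is $q\in S$ such that, whenever $y^*\in A(y)$ and $s\le t$,

$$\langle y-q,z(t)-z(s)\rangle+\int_s^t\langle y^*,y-z(r)\rangle\,dr\ge0 .$$

We call $c$ the *center* of $z$. Constant functions with value in $S$ are modes. Property (M1) is weak harmonizability in the sense of [17], and it makes $z$ bounded and uniformly continuous. Property (M2) is Bénilan's inequality for integral solutions [3] with the increment of $\frac12|z-q|^2$ deleted. What remains is affine in $z$, so it survives averaging and weak limits.

**Lemma 1.** *Let $z$ be a mode with center $c$.*

(i) *We have $c\in S$ and $z(s)-c\perp S-c$ for all $s$. Property (M2) holds for every $q\in S$.*

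(ii) *For each probability measure $\mu$ on $\mathbb R$, the function $z_\mu(s)=\int z(s+r)\,d\mu(r)$ is a mode with center $c$. The midpoint of two modes is a mode.*

(iii) *If $\dot u+A(u)\ni f$ on $[s,t]$, then*

$$\Big[\,|u-c|^2-2\langle u-c,z-c\rangle\Big]_s^t\le2\int_s^t\langle f,u-z\rangle. \tag{3}$$

(iv) *For $s\le t$,*

$$|T(t-s)z(s)-z(t)|^2\le|z(t)-c|^2-|z(s)-c|^2. \tag{4}$$

**Proof.** We have $z_\mu(s)=c+Q(e_s\hat\mu)$, and (M2) is preserved by time shifts and averages. So $z_\mu$ is a mode with center $c$.

If $\mu$ is uniform on $[0,\ell]$, then $\hat\mu\to0$ in $L^2(\rho)$ as $\ell\to\infty$, and hence $z_\mu\to c$ uniformly on $\mathbb R$. In the limit, (M2) gives $\langle y^*,y-c\rangle\ge0$ on the graph of $A$. Thus $c\in S$ by maximality.

For $y\in S$ and $y^*=0$, property (M2) says that $\langle y-q,z(\cdot)\rangle$ is nondecreasing. Its moving averages converge uniformly to $\langle y-q,c\rangle$, so it equals this constant. This proves (i). Two modes can be represented with the same measure, namely the sum of their measures, and with the same $q$. This completes (ii).

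For (iii), move the origin to $c$ and take $q=0$. Suppose first that $z$ is $C^1$ and $u$ is a strong solution. Then (M2) gives $\langle y,\dot z\rangle+\langle y^*,y-z\rangle\ge0$ at all times. With $y=u$ and $y^*=f-\dot u$ we obtain, almost everywhere,

$$\frac{d}{dt}\big(|u|^2-2\langle u,z\rangle\big)=2\langle f,u-z\rangle-2\big[\langle u,\dot z\rangle+\langle y^*,u-z\rangle\big]\le2\langle f,u-z\rangle .$$

In general, approximate $u$ by strong solutions, and $z$ by the $C^1$ modes $z_\mu$ with $\mu$ uniform on $[0,\ell]$ and $\ell\to0$. Finally, (4) is (3) for the orbit that passes through $z(s)$ at time $s$. □

By (4), the function $|z-c|$ is nondecreasing. This monotonicity produces a spectral measure, which then controls the mode at all times.

**Lemma 2.** *For each mode $z$ there is a unique finite symmetric measure $\sigma_z$ on $\mathbb R^*$ such that*

$$\hat\sigma_z(r)=\lim_{s\to\infty}\langle z(s+r)-c,z(s)-c\rangle\qquad(r\in\mathbb R).$$

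*For every representation (M1) we have $\sigma_z\le\|Q\|^2\rho$ and*

$$\lim_{s\to\infty}|Q(e_sg)|^2=\int|g|^2\,d\sigma_z\qquad(g\in L^2_*(\rho)). \tag{5}$$

*For every probability measure $\mu$ and every $s\in\mathbb R$,*

$$|z_\mu(s)-c|\le\|\hat\mu\|_{L^2(\sigma_z)}. \tag{6}$$

**Proof.** Each function $|z_\mu-c|$ is bounded and nondecreasing. Taking $\mu=\delta_0$ and $\mu=\frac12(\delta_0+\delta_r)$ shows that the limit defining $\hat\sigma_z(r)$ exists. It is a real, even, positive definite function of $r$, and it is continuous because $z$ is uniformly continuous. Bochner's theorem gives a symmetric measure $\sigma_z$ on $\mathbb R$.

Identity (5) holds when $g$ is a real combination of the $e_r$. For these $g$ it follows that $\int|g|^2d\sigma_z\le\|Q\|^2\int|g|^2d\rho$. By density in $L^2_*(\rho+\sigma_z)$, this inequality extends to indicators of symmetric Borel sets. Hence $\sigma_z\le\|Q\|^2\rho$, and in particular $\sigma_z(\{0\})=0$. Identity (5) now extends by density.

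Finally, $|z_\mu(s)-c|=|Q(e_s\hat\mu)|$ is nondecreasing in $s$, so (5) implies (6). □

**Proposition 3.** *If $\mathcal H$ is separable, there are modes $z_k$ and numbers $\beta_k>0$ such that*

$$\sigma_A=\sum_k\beta_k\sigma_{z_k}$$

*is finite and $\sigma_z\ll\sigma_A$ for every mode $z$.*

**Proof.** Consider the pseudometric $\delta(z,z')=\limsup_{s\to\infty}|z(s)-z'(s)|$. By (4), a mode $z$ is the $\delta$-limit of the orbits $T(\cdot-k)z(k)$ as $k\to\infty$. It is therefore approximated by members of the countable family $T(\cdot-k)x$, where $k\in\mathbb N$ and $x$ runs through a countable dense subset of $C$. So the set of modes is $\delta$-separable. Let $(z_k)$ be dense in it, and put $\beta_k=2^{-k}/(1+\sigma_{z_k}(\mathbb R^*))$.

Represent two modes $z=c+Qe_s$ and $z'=c'+Q'e_s$ with the same $\rho$, and let $w$ be their midpoint. For a symmetric Borel set $E$, identity (5) and the parallelogram law give

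$$\vartheta(E):=\lim_{s\to\infty}|(Q-Q')(e_s1_E)|^2=2\sigma_z(E)+2\sigma_{z'}(E)-4\sigma_w(E).$$

Thus $\vartheta$ is nonnegative and additive. By the orthogonality in Lemma 1(i),

$$\vartheta(E)\le\vartheta(\mathbb R^*)=\lim_{s\to\infty}|z(s)-z'(s)-(c-c')|^2\le\delta(z,z')^2 .$$

If $\sigma_{z'}(E)=0$, then $Q'(e_s1_E)\to0$, and so $\sigma_z(E)=\vartheta(E)\le\delta(z,z')^2$. Taking $z'=z_k$ shows that $\sigma_A(E)=0$ implies $\sigma_z(E)=0$. □

The null sets of $\sigma_A$ are those common to all the $\sigma_z$, so they do not depend on the choices made. We next identify the spectral measures in three situations.

**Lemma 4.** (i) *If $A$ is the subdifferential of a closed proper convex function, then $\sigma_z=0$ for every mode $z$.*

(ii) *Some $\sigma_z$ has an atom if and only if (I) has a nonconstant periodic orbit.*

(iii) *Let $\sigma$ be a finite symmetric measure on $\mathbb R^*$, and let $L_\sigma$ be the skew-adjoint operator of multiplication by $i\omega$ on $L^2_*(\sigma)$. The spectral measures of its modes are the measures $|g|^2\sigma$ with $g\in L^2_*(\sigma)$.*

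**Proof.** (i) Orbits satisfy $|\dot v(t)|=O(1/t)$ by [8, Theorem 3.2]. With (4), this gives $z(s+r)-z(s)\to0$ as $s\to\infty$. Hence $\int|e_r-1|^2d\sigma_z=0$ for all $r$, and $\sigma_z=0$.

For the other two parts we use the following observation. Let $z$ be an orbit defined on $\mathbb R$ such that $|z(t)-q|$, for some $q\in S$, and $|z(t+r)-z(t)|$, for every $r$, are independent of $t$. Then $z$ is a mode. Indeed, $\langle z(s)-q,z(s')-q\rangle$ is a continuous positive definite function of $s-s'$, so Bochner's theorem gives (M1). Inequality (2) with $v\equiv y$ and $g\equiv y^*$ gives (M2).

(ii) Along a periodic orbit the distances just mentioned are nonincreasing and periodic, hence constant. So the orbit is a mode. If it is nonconstant, $\hat\sigma_z$ is periodic and nonzero, and $\sigma_z$ has an atom.

Conversely, let $\sigma_z(\{\omega_0\})>0$ with $\omega_0>0$. Let $\mu_n$ be uniform on $\{2\pi k/\omega_0:0\le k<n\}$. Then $z_{\mu_n}$ converges uniformly to the periodic mode $w(s)=c+Q(e_s1_{\omega_0\mathbb Z})$. The function $|w-c|$ is nondecreasing and periodic, hence constant, and it is positive by (5). By (4), $w$ is an orbit. It is nonconstant because its mean is $c$.

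(iii) Here $S=\{0\}$. Applying (3) to the orbits $\pm e^{-tL_\sigma}x$ shows that $\langle e^{-tL_\sigma}x,z(t)\rangle$ is constant for every mode $z$ and every $x$. Hence $z(t)=e_{-t}g$ for some $g$. Each such function is a mode by the observation above, and its spectral measure is $|g|^2\sigma$. □

## 3. Tikhonov dynamics for a given operator

From now on $\varepsilon$ is admissible. We first show that modes describe the weak limits of spread-out averages of orbits.

**Lemma 5.** *Let $v_n$ be uniformly bounded orbits on $[s_n,\infty)$. Let $\mu_n$ be probability measures on $[s_n,\infty)$ such that $\eta_n=\sup_t\mu_n([t,t+1])\to0$. Then there is a mode $z$ such that, along a subsequence, $\int v_n\,d\mu_n\rightharpoonup z(0)$.*

**Proof.** We may assume that $s_n=0$, $0\in S$ and $|v_n|\le R$. Set $v_n(t)=v_n(0)$ for $t<0$, and define

$$z_n(s)=\int v_n(t+s)\,d\mu_n(t),\qquad k_n(r)=\int\langle v_n(t+|r|),v_n(t)\rangle\,d\mu_n(t).$$

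For $r\ge0$, the functions $|v_n(t)|^2$ and $|v_n(t+r)-v_n(t)|^2$ are nonincreasing on $[0,\infty)$. So $\phi(t)=\langle v_n(t+r),v_n(t)\rangle$ has variation at most $3R^2$ there. For $|s|\le b$, Fubini's theorem gives

$$\int_{t\ge b}|\phi(t+s)-\phi(t)|\,d\mu_n(t)\le3R^2(b+1)\eta_n .$$

Since also $\mu_n([0,b])\le(b+1)\eta_n$, we have, locally uniformly in $(s,s')$,

$$\int\langle v_n(t+s),v_n(t+s')\rangle\,d\mu_n(t)=k_n(s-s')+o(1). \tag{7}$$

Pass to a subsequence such that $k_n\to k$ weak* in $L^\infty(\mathbb R)$ and $z_n\to z$ weakly in $L^2_{\rm loc}(\mathbb R;\mathcal H)$. For real $\chi\in C_c(\mathbb R)$, Jensen's inequality and (7) yield

$$\Big|\int\chi z\Big|^2\le\liminf_n\int\Big|\int\chi(s)v_n(t+s)\,ds\Big|^2d\mu_n(t)=\iint\chi(s)\chi(s')k(s-s')\,ds\,ds' .$$

Thus $k$ is a bounded, real, even function of positive type. Such a function agrees almost everywhere with $\hat\rho_0$ for a finite symmetric measure $\rho_0$ on $\mathbb R$ [14, Sections 3.3 and 4.2]. Therefore $|\int\chi z|\le\|\hat\chi\|_{L^2(\rho_0)}$, and $\hat\chi\mapsto\int\chi z$ extends to a contraction $Q_0$ on $L^2_*(\rho_0)$.

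Since $\hat\chi=\int\chi(s)e_s\,ds$, we get $z(s)=Q_0e_s$ almost everywhere. We choose this continuous representative. It takes values in $C$, because $C$ is closed and convex. It satisfies (M1) with $c=Q_01_{\{0\}}$ and $\rho=\rho_0|_{\mathbb R^*}$.

Now fix $y^*\in A(y)$ and put

$$\psi_n(s)=\langle y,z_n(s)\rangle+\int_0^s\langle y^*,y-z_n(r)\rangle\,dr .$$

Define $\psi$ in the same way from $z$. Apply (2) to $v_n$ and the constant $y$ on $[t+s,t+s']$, and integrate in $t$ against $\mu_n$. The times with $t+s<0$ contribute $o(1)$, and the terms $|v_n|^2$ cancel up to $o(1)$ by (7). We obtain

$$\psi_n(s)\le\psi_n(s')+o(1)\qquad(s\le s'),$$

locally uniformly. Also $\psi_n\to\psi$ weakly in $L^2_{\rm loc}$, and $\psi$ is continuous. Comparing $\psi_n(s)$ with its averages over $[s-\ell,s]$ and $[s,s+\ell]$, and letting $n\to\infty$ and then $\ell\to0$, gives $\psi_n(s)\to\psi(s)$ for every $s$. Hence $\psi$ is nondecreasing, which is (M2).

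At $s=0$ we find $\langle y,z_n(0)-z(0)\rangle\to0$ for all $y\in\operatorname{dom}A$. The vectors $z_n(0)-z(0)$ are bounded and lie in the closed span of $\operatorname{dom}A$, so they tend weakly to $0$. □

The next step compares each orbit with the mode that the orbits themselves have produced.

**Lemma 6.** *Assume that $\varepsilon$ is nonresonant for $\sigma_z$ for every mode $z$. Let $J_n\to\infty$ be windows of a fixed mass $h>0$, and let $v_n$ be uniformly bounded orbits on $[\min J_n,\infty)$. Then every weak cluster point of $h^{-1}\int_{J_n}\varepsilon v_n$ belongs to $S$.*

**Proof.** By admissibility, Lemma 5 applies to $d\mu_n=h^{-1}\varepsilon1_{J_n}dt$. So any given cluster point equals $z(0)$ for some mode $z$, and we pass to a subsequence converging weakly to it. Move the origin to the center of $z$, and let $R$ bound the $|v_n|$. It suffices to show that $z(0)=0$.

Divide $J_n$ into $N$ consecutive intervals $J_{n,j}=[t_{j-1},t_j]$ of equal mass. For $t\in J_{n,j}$, apply (3) on $[t,t_j]$ to the orbit $v_n$ and the mode $z(\cdot-t)$:

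$$2\langle v_n(t),z(0)\rangle\le|v_n(t)|^2-|v_n(t_j)|^2+2\langle v_n(t_j),z(t_j-t)\rangle .$$

We integrate against $\mu_n$ and sum over $j$. Since $|v_n|$ is nonincreasing, the differences of squares contribute at most

$$\frac1N\sum_{j=1}^N\big(|v_n(t_{j-1})|^2-|v_n(t_j)|^2\big)\le\frac{R^2}N .$$

By (6),

$$\Big|\int_{J_{n,j}}\varepsilon(t)z(t_j-t)\,dt\Big|\le\|F_{J_{n,j}}\|_{L^2(\sigma_z)} .$$

Consequently,

$$2\Big\langle\int v_n\,d\mu_n,z(0)\Big\rangle\le\frac{R^2}N+\frac{2R}h\sum_{j=1}^N\|F_{J_{n,j}}\|_{L^2(\sigma_z)} .$$

Letting $n\to\infty$ gives $2|z(0)|^2\le R^2/N$, and $N$ is arbitrary. □

We deduce convergence by an averaged form of the argument in [11, Proposition 6].

**Proposition 7.** *If $\varepsilon$ is nonresonant for $\sigma_z$ for every mode $z$, then $\varepsilon$ regularizes $A$.*

**Proof.** Let $u$ solve (D), and put $p=P_Sa$ and $\theta=|u-p|^2$. By (2),

$$\theta(t)-\theta(s)\le2\int_s^t\varepsilon\,\big[\langle a-p,u-p\rangle-\theta\big]. \tag{8}$$

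So $\theta$ is nonincreasing on any interval where $|u-p|>|a-p|$, and $u$ is bounded. Let $M$ bound $|u-p|$, $|u-a|$ and $|a-p|$.

Fix $h\in(0,1]$ and divide $[0,\infty)$ into consecutive windows $J_k=[t_k,t_{k+1}]$ of mass $h$. Let $v_k$ be the orbit with $v_k(t_k)=u(t_k)$. These orbits are uniformly bounded, and $|u-v_k|\le Mh$ on $J_k$ by (1). Since $\langle a-p,q-p\rangle\le0$ for all $q\in S$, Lemma 6 gives

$$\limsup_{k\to\infty}\int_{J_k}\varepsilon\,\langle a-p,u-p\rangle\le M^2h^2 .$$

By (8), $\theta(t)\le\theta(s)+2M^2h$ whenever $s\le t$ lie in the same $J_k$. In particular,

$$\int_{J_k}\varepsilon\theta\ge h\theta(t_{k+1})-2M^2h^2 .$$

Inserting both estimates in (8), we obtain

$$(1+2h)\,\theta(t_{k+1})\le\theta(t_k)+6M^2h^2+o(1).$$

Hence $\limsup_k\theta(t_k)\le3M^2h$, and $\limsup_{t\to\infty}\theta(t)\le5M^2h$. Now let $h\to0$. □

For the converse we construct a bad anchor from a resonant mode.

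**Proposition 8.** *If $\varepsilon$ fails to be nonresonant for $\sigma_z$ for some mode $z$, there is an anchor $a$ such that no solution of (D) converges strongly to $P_Sa$.*

**Proof.** Move the origin to the center of $z$, so that $z(s)=Qe_s$. Choose windows $J_n\to\infty$, of masses $m_n\in(0,1]$, such that $F_n=F_{J_n}$ satisfies $\inf_n\|F_n\|_{L^2(\sigma_z)}>0$. We may assume that $|F_n|^2\rightharpoonup\phi$ in $L^2_*(\rho)$. Since $\sigma_z\le\|Q\|^2\rho$, we have $\int\phi\,d\sigma_z>0$. By (5), there is $r$ such that

$$a:=Q(e_r\phi)\ne0 .$$

The range of $Q$ lies in the closed span of the $z(s)$, which is orthogonal to $S$. Hence $P_Sa=0$.

By Lemma 1(ii), the functions

$$w_n(t)=\frac1{m_n}\int_{J_n}\varepsilon(\tau)z(r+t-\tau)\,d\tau=\frac1{m_n}Q(e_{r+t}\overline{F_n})$$

are uniformly bounded modes with center $0$. They satisfy $\int_{J_n}\varepsilon w_n=m_n^{-1}Q(e_r|F_n|^2)$.

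Suppose that a solution $u$ of (D) with anchor $a$ tends strongly to $0$. Inequality (3) on $J_n$, for the mode $w_n$, gives

$$o(1)\le2\int_{J_n}\varepsilon\,\langle a-u,u-w_n\rangle=-\frac2{m_n}\langle a,Q(e_r|F_n|^2)\rangle+o(1).$$

This is impossible, because $m_n\le1$ and $\langle a,Q(e_r|F_n|^2)\rangle\to|a|^2>0$. □

We can now state the main result.

**Theorem 9.** *Let $A$ be a maximal monotone operator on a real Hilbert space $\mathcal H$ with $S\ne\emptyset$, and let $\varepsilon$ be admissible. The following are equivalent:*

(a) *for every anchor $a$, every solution of (D) converges strongly to $P_Sa$;*

(b) *$\varepsilon$ is nonresonant for $\sigma_z$ for every mode $z$ of $A$.*

*If $\mathcal H$ is separable, they are also equivalent to each of the following:*

(c) *$\varepsilon$ is nonresonant for $\sigma_A$;*

(d) *$\varepsilon$ regularizes the linear skew-adjoint operator $L_{\sigma_A}$.*

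**Proof.** Propositions 7 and 8 give (a)⇔(b). Since $|F_J|\le1$, nonresonance amounts to convergence in measure. It therefore passes to finite absolutely continuous measures and to countable sums of finite total mass. So (b)⇔(c) follows from Proposition 3. Finally, (c)⇔(d) follows from Lemma 4(iii) and the equivalence (a)⇔(b) for $L_{\sigma_A}$. □

**Remark.** Lemma 4(i) recovers [11, Theorem 2(i)]. For $\varepsilon$ of locally bounded variation, integration by parts gives

$$|F_J(\omega)|\le\frac{2\sup_J\varepsilon+\operatorname{Var}_J\varepsilon}{|\omega|}. \tag{9}$$

If $\varepsilon\to0$, the right-hand side tends to $0$ when $\varepsilon$ has bounded variation, and also when $\dot\varepsilon/\varepsilon\to0$. Dominated convergence then gives (b). This recovers [11, Theorem 9] and the convergence of trajectories in [7, Theorem 2.7].

## 4. Tikhonov dynamics without bounded variation

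### 4.1. Operators without periodic orbits

Say that a measurable $\varepsilon$ has a *regular size* if $\kappa\gamma\le\varepsilon\le\gamma$ for some $\kappa>0$ and some nonintegrable $\gamma\ge0$ of bounded variation with $\gamma(t)\to0$. Such an $\varepsilon$ is admissible, and it may oscillate arbitrarily between its two bounds.

**Theorem 10.** *Every parameter function of regular size regularizes $A$ if and only if all periodic orbits of (I) are constant.*

**Proof.** Suppose that all periodic orbits are constant, and let $\sigma=\sigma_z$ for a mode $z$. By Lemma 4(ii), $\sigma$ has no atoms, so $(\sigma*\sigma)(\{0\})=0$. Put $G_J(\omega)=\int_J\gamma(t)e^{i\omega t}dt$. For a window $J$, the Cauchy–Schwarz inequality gives

$$\int|F_J|^2d\sigma=\iint_{J\times J}\varepsilon(t)\varepsilon(s)\hat\sigma(t-s)\,dt\,ds\le\Big(\iint_{J\times J}\gamma(t)\gamma(s)\hat\sigma(t-s)^2\,dt\,ds\Big)^{1/2}=\|G_J\|_{L^2(\sigma*\sigma)} .$$

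We have $|G_J|\le1/\kappa$, and $G_J(\omega)\to0$ for $\omega\neq0$ by (9) applied to $\gamma$. So the right-hand side tends to $0$, and Theorem 9 applies.

Conversely, if there is a nonconstant periodic orbit, some $\sigma_z$ has an atom $\omega_0$. The function

$$\varepsilon(t)=\frac{2+\cos\omega_0t}{3(1+t)}$$

has a regular size. The intervals $[n,2n]$ are windows, and $F_{[n,2n]}(\omega_0)\to\frac16\ln2$. By Theorem 9, $\varepsilon$ does not regularize $A$. □

### 4.2. Almost every speed

In this subsection $\mathcal H$ is separable. We consider

$$-\dot u(t)\in\lambda A(u(t))+\varepsilon(t)(u(t)-a),\qquad\lambda>0,$$

which a change of time turns into (D) with parameter $\lambda^{-1}\varepsilon(t/\lambda)$. Define the exceptional speeds and the resonant frequencies by

$$X=\{\lambda>0:\varepsilon\text{ does not regularize }\lambda A\},\qquad\mathcal R=\{\omega\in\mathbb R^*:F_J(\omega)\not\to0\text{ as }J\to\infty\}.$$

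The modes of $\lambda A$ are the functions $z(\lambda\,\cdot)$, where $z$ is a mode of $A$. Their spectral measures are the images of the $\sigma_z$ under $\omega\mapsto\lambda\omega$. Theorem 9 therefore gives

$$\lambda\notin X\iff\lim_{J\to\infty}\int|F_J(\lambda\omega)|^2\,d\sigma_A(\omega)=0. \tag{10}$$

It is enough to test windows with rational endpoints, so $X$ and $\mathcal R$ are Borel sets. For each $N\ge1$, let $(J^N_k)_k$ be a division of $[0,\infty)$ into consecutive windows of mass $1/N$.

**Lemma 11.** *Let $\nu$ be a $\sigma$-finite Borel measure on $(0,\infty)$. Suppose that, for every $N$ and every image $\nu'$ of $\nu$ under a map $\lambda\mapsto\omega\lambda$ with $\omega\ne0$,*

$$\sum_k\|F_{J_k^N}\|^2_{L^2(\nu')}<\infty. \tag{11}$$

*Then $\nu(X)=0$.*

**Proof.** By (11), at $\nu'$-almost every point we have $F_{J_k^N}\to0$ as $k\to\infty$, for all $N$. A window consists of at most $N$ of the $J^N_k$ and two pieces of mass at most $1/N$. So at such a point $\limsup_{J\to\infty}|F_J|\le2/N$ for all $N$. Thus $\nu'(\mathcal R)=0$.

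By Fubini's theorem, for $\nu$-almost every $\lambda$ we have $\lambda\omega\notin\mathcal R$ for $\sigma_A$-almost every $\omega$. Dominated convergence and (10) show that such a $\lambda$ is not in $X$. □

We write $\Lambda^d$ for $d$-dimensional Hausdorff measure.

**Theorem 12.** *Let $A$ be a maximal monotone operator on a separable Hilbert space with $S\neq\emptyset$, and let $\varepsilon$ be admissible.*

(i) *If $\varepsilon\in L^2(0,\infty)$, then $\varepsilon$ regularizes $\lambda A$ for almost every $\lambda>0$.*

(ii) *Let $0<d\le1$. If $\varepsilon\le\gamma$ for a nonincreasing $\gamma:[0,\infty)\to(0,\infty)$ with $\int_0^\infty\gamma^{1+d}<\infty$, then $\Lambda^d(X)=0$.*

*In particular, if $\varepsilon(t)=O(t^{-\alpha})$ with $\frac12<\alpha\le1$, then $X$ has Hausdorff dimension at most $(1-\alpha)/\alpha$.*

**Proof.** (i) By Plancherel's theorem, $\sum_k\|F_{J_k^N}\|_{L^2(\mathbb R)}^2=2\pi\|\varepsilon\|_2^2$. Apply Lemma 11 to Lebesgue measure.

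(ii) Suppose that $\Lambda^d(X)>0$. Frostman's lemma [16, Theorem 8.8] gives a nonzero finite measure $\nu$, carried by $X$, with $\nu(B)\le|B|^d$ for all intervals $B$. Each $\nu'$ in Lemma 11 satisfies $\nu'(B)\le K|B|^d$ for some $K$. We shall prove (11), which contradicts $\nu(X)>0$. Below, $K$ denotes constants that may depend on $\nu'$, $N$ and $\gamma$.

If $\chi\in L^2$ is supported in an interval of length $\ell$, then

$$\int|\hat\chi|^2\,d\nu'\le K\ell^{1-d}\|\chi\|_2^2. \tag{12}$$

This is a standard estimate (compare [20]), and we recall the large sieve argument for it [15]. After a translation, the support lies in $[0,\ell]$. On each interval $B$ of length $1/\ell$,

$$\sup_B|\hat\chi|^2\le2\ell\int_B|\hat\chi|^2+\frac2\ell\int_B|\hat\chi'|^2 .$$

Multiply by $\nu'(B)\le K\ell^{-d}$, sum over a partition of $\mathbb R$, and use Plancherel's theorem together with $\|\hat\chi'\|_2\le\ell\|\hat\chi\|_2$. This proves (12).

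The intervals $D_j=\{t:2^{-j-1}<\gamma(t)\le2^{-j}\}$ partition $[0,\infty)$, with $j$ bounded below. Their lengths $\ell_j$ satisfy

$$\sum_j2^{-j(1+d)}\ell_j<\infty. \tag{13}$$

If $P\subset\overline{D_j}$ is an interval of mass at most $1$, then $\|\varepsilon1_P\|_2^2\le2^{-j}$. So (12) gives

$$\|F_P\|^2_{L^2(\nu')}\le K2^{-j}|P|^{1-d}. \tag{14}$$

The number $n_j$ of windows $J_k^N$ contained in $\overline{D_j}$ is at most $N2^{-j}\ell_j$. By (14) and Hölder's inequality, their contribution to (11) is at most

$$K2^{-j}n_j^d\,\ell_j^{1-d}\le K2^{-j(1+d)}\ell_j ,$$

which is summable by (13).

Cut each remaining window $J_k^N$ into its intersections with the $D_j$. Each $D_j$ receives at most two pieces of positive length. By (13), $\ell_j\le K2^{j(1+d)}$, so (14) bounds the norm of $F_P$ for each such piece by $K2^{-jd^2/2}$. By the triangle inequality, the norms $\|F_{J_k^N}\|_{L^2(\nu')}$ of the remaining windows have a finite sum. This proves (11).

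For the last assertion, take $\gamma(t)=K(1+t)^{-\alpha}$ and $(1-\alpha)/\alpha<d\le1$. Changing $\varepsilon$ on a bounded interval does not affect (10). □

**Remark.** For a fixed anchor, separability is not needed. Choose a separable closed subspace that contains $a$ and $P_Sa$ and is invariant under $(\mathrm{Id}+A)^{-1}$. The part of $A$ in this subspace is maximal monotone by Minty's theorem, so Theorem 12 applies to the solutions starting at $P_Sa$. By (2), the squared distance $\theta$ between two solutions with the same anchor and speed is nonincreasing and satisfies $\int_0^\infty\varepsilon\theta<\infty$. It therefore tends to $0$.

## 5. Counterexamples

We show that the integrability condition in Theorem 12(ii) is optimal for every monotone bound $\gamma$. The operator is the one used in [11, Section 4.1], but the parameter function now resonates with many speeds.

**Proposition 13.** *Let $0<d\le1$, and let $\gamma>0$ be nonincreasing with $\gamma(t)\to0$ and $\int_0^\infty\gamma^{1+d}=\infty$. There is an admissible $\varepsilon$ with $\gamma/3\le\varepsilon\le\gamma$ such that, for a planar rotation $A$ and the anchor $a=0$, convergence to $P_S0$ fails on a set of speeds of infinite $\Lambda^d$-measure. If $d=1$, it fails for every speed.*

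**Proof.** *The operator:* Identify $\mathbb R^2$ with $\mathbb C$, and let $A(x)=i(x-p)$ with $p=1+i$. If $u$ is a solution with speed $\lambda$ and anchor $0$, then $y(t)=e^{i\lambda t}(u(t)-p)$ satisfies $\dot y=-\varepsilon y-\varepsilon e^{i\lambda t}p$. For a window $J=[s,t]$ this gives

$$pF_J(\lambda)=y(s)-y(t)-\int_J\varepsilon y .$$

So $u(t)\to p$ is impossible when $\lambda\in\mathcal R$.

*The parameter function:* Since $\gamma$ is not integrable, we can divide $[0,\infty)$ into intervals $J_k=[t_k,t_{k+1})$ with $\int_{J_k}\gamma=1$. Their lengths $\ell_k$ tend to infinity. On $J_{k+1}$ we have $\gamma\le1/\ell_k$, so $\int_{J_{k+1}}\gamma^{1+d}\le\ell_k^{-d}$. Hence $\sum_k\ell_k^{-d}=\infty$.

We can therefore choose $\omega_k\ge0$ so that successive finite blocks of the intervals $(\omega_k-\ell_k^{-d},\omega_k+\ell_k^{-d})$ cover $[0,1]$, then $[0,2]$, and so on. Define

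$$\varepsilon(t)=\tfrac13\gamma(t)\big(2+\cos(\omega_k(t-t_k))\big)\qquad(t\in J_k).$$

This function is admissible, and each $J_k$ has mass at most $1$.

*The resonant speeds:* Let $\lambda>0$ and $|\lambda-\omega_k|\le1/\ell_k$. The real part of $e^{-i\lambda t_k}F_{J_k}(\lambda)$ equals

$$\frac13\int_0^{\ell_k}\gamma(t_k+\tau)\Big[2\cos\lambda\tau+\tfrac12\cos(\lambda+\omega_k)\tau+\tfrac12\cos(\lambda-\omega_k)\tau\Big]d\tau .$$

By the second mean value theorem, the first two terms contribute at most $\gamma(t_k)/\lambda$ in absolute value. The third contributes at least $\frac16\cos1$. Thus $\mathcal R$ contains every $\lambda>0$ such that $|\lambda-\omega_k|\le1/\ell_k$ for infinitely many $k$. When $d=1$, every $\lambda>0$ has this property.

When $d<1$, we use the mass transference principle [4, Theorem 2]. It states that if $r_k\to0$ and almost every real number lies in infinitely many of the intervals $B(x_k,r_k^d)$, then the points lying in infinitely many $B(x_k,r_k)$ form a set of infinite $\Lambda^d$-measure in every interval. Applied with centers $\pm\omega_k$ and radii $1/\ell_k$, it gives $\Lambda^d(\mathcal R\cap(0,\infty))=\infty$. □

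**Remark.** Take $\gamma(t)=(1+t)^{-\alpha}$. For $\frac12<\alpha<1$, the choice $d=(1-\alpha)/\alpha$ shows that the dimension bound in Theorem 12 is attained. For $\alpha=\frac12$, we obtain a function that lies in $L^p$ for all $p>2$ and fails at every speed. So the exponent in Theorem 12(i) cannot be increased.
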